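# The exact minimax risk of clustering in statistical ill-posed linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $M$ functions from $X_m=Af_m+\delta\epsilon_m$ when the functions lie in a Sobolev ball and fall into $K$ unknown classes. Rajapakshage and Pensky found the order of the minimax risk when $\ln M\asymp\ln(1/\delta)$. We find the risk up to a factor $1+o(1)$ as $\delta\to0$ and $K\to\infty$, for arbitrary $M\ge K$. For moderately ill-posed problems it is the concave envelope of the larger of two quantities. One is Pinsker's bound for known classes, and the other is the largest error of a signal whose classes cannot be detected. A single estimator attains this risk without knowing $K$ or the Sobolev ball. Beyond a finite threshold, not knowing the classes costs nothing, even in the constant. For severely ill-posed problems, clustering does not improve even the constant.

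**Keywords:** ill-posed linear inverse problem, clustering, exact minimax constant, adaptive estimation.

## 1 Introduction

Let $A$ be a known linear operator between Hilbert spaces whose inverse is unbounded. We observe
$$X_m=Af_m+\delta\epsilon_m,\qquad m=1,\dots,M,\tag{1.1}$$
where the $\epsilon_m$ are independent white noises. At most $K$ of the functions $f_m$ are distinct, but we are not told which of them coincide. Pooling observations reduces the noise, while pooling the wrong ones creates bias. We ask exactly how much can be gained.

The problem was posed by Rajapakshage and Pensky [15]. Take Sobolev smoothness $r\ge1/2$, degree of ill-posedness $\gamma>0$, and $\ln M\asymp\ln(1/\delta)$. They proved upper and lower bounds, in probability, of order
$$(\delta^2\ln K)^{\frac{2r}{2r+2\gamma}}+(\delta^2K/M)^{\frac{2r}{2r+2\gamma+1}}\tag{1.2}$$
for the average squared error. Related bounds for direct observations appear in [2] and [8]. All of them hold up to constant factors.

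For a single function, the exact constant goes back to Pinsker [14]; see [4] for adaptation in inverse problems. Zhu and Lafferty [19] found the constant when the estimator has a limited number of bits. The sharp results we know for Gaussian mixtures with many components are of two kinds. Some concern a specified prior on the centers [1, 9, 16]. Others concern misclassification when the centers are separated [5]. Neither kind determines the minimax risk in (1.1), where the centers may be arbitrarily close and may form groups on many scales.

The goal of this paper is to determine that risk. We obtain three results.

1. We find its exact asymptotics whenever $\delta\to0$ and $K\to\infty$. This includes the regime where the two terms of (1.2) are comparable, as well as clusters of bounded size.
2. We find its order for all $1\le K\le M$ and all $r>0$, with no condition on $\ln M$.
3. We construct an estimator that is adaptive with the exact constant, uniformly in $K$ and $M$.

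For bounded $K$, we do not evaluate the constant in the moderately ill-posed case.

The main step is a dichotomy that holds for every prior. If the posterior links the members of a cluster with non-negligible probability, their labels are almost free and Pinsker's bound applies. If it does not, the error on such clusters obeys the same information constraint as under a Gaussian prior below its detection threshold.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 discusses them. All proofs are in Section 5.

## 2 Assumptions and estimation

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Hilbert, Euclidean and Frobenius norms. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$. The relation $a\sim b$ means $a/b\to1$, while $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to constants. The letters $c$ and $C$ stand for positive constants that may change from line to line.

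### 2.2 Reduction to the matrix model

Let $A\phi_j=\nu_j^{-1}\psi_j$, where $\{\phi_j\}$ is an orthonormal basis, $\{\psi_j\}$ is orthonormal and $\nu_j>0$. Put $G_{jm}=\langle f_m,\phi_j\rangle$, $\theta_{jm}=G_{jm}/(\delta\nu_j)$ and $y_{jm}=\langle X_m,\psi_j\rangle/\delta$. Then (1.1) is equivalent to
$$y_{jm}=\theta_{jm}+\xi_{jm},\qquad \xi_{jm}\ \text{i.i.d. } N(0,1),\tag{2.1}$$
where the matrix $\theta$ has at most $K$ distinct columns $\theta_m$.

### 2.3 Assumptions

As in [15], every $f_m$ belongs to
$$\mathcal S(r,\mathcal A)=\Big\{f:\ \sum_j j^{2r}\langle f,\phi_j\rangle^2\le\mathcal A^2\Big\},\qquad r,\mathcal A>0 .$$
The problem is *moderately ill-posed* if $\nu_j\asymp j^\gamma$ with $\gamma>0$, and we then write $p=2r+2\gamma$. It is *severely ill-posed* if $\nu_j\asymp j^\gamma\exp(\alpha j^\beta)$ with $\alpha,\beta>0$ and $\gamma\ge0$. The minimax risk is
$$R^*=\inf_{\hat f}\sup_f\ \frac1M\sum_{m=1}^M\mathbb E\|\hat f_m-f_m\|^2,$$
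where the supremum is over all $f\in\mathcal S(r,\mathcal A)^M$ with at most $K$ distinct components. In model (2.1), the loss and the constraints become
$$\frac1M\sum_{j,m}w_j(\hat\theta_{jm}-\theta_{jm})^2,\qquad \sum_jb_j\theta_{jm}^2\le1\quad(m\in[M]),\tag{2.2}$$
with $w_j=\delta^2\nu_j^2$ and $b_j=w_jj^{2r}/\mathcal A^2$.

### 2.4 Clustering and estimation

We choose among finitely many candidate estimators by penalization. Let $N=\lceil M/\delta^2\rceil$ and $\tau=1/\ln N$. Following the usual device of splitting the noise [13], draw independent standard normal variables $\zeta_{jm}$ and set
$$Z'_{jm}=\delta\nu_j(y_{jm}+\tau^{1/2}\zeta_{jm}),\qquad Z''_{jm}=\delta\nu_j(y_{jm}-\tau^{-1/2}\zeta_{jm}).$$
These are two independent observations of $G$.

Let $i=(K',L',r',\mathcal A')$ range over $K'\in[M]$, $L'\in[N]$ and $r',\mathcal A'\in N^{-1}[N^2]$. Consider the estimation of the first $L'$ rows of $G$ from the same rows of $Z'$, with at most $K'$ classes in $\mathcal S(r',\mathcal A')$. Let $\hat G_i$ be a minimax estimator in this finite-dimensional problem, completed by zero rows. Put $v_i=\delta^2(1+1/\tau)\max_{j\le L'}\nu_j^2$, and define
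$$\hat\imath\in\arg\min_i\big\{\|\hat G_i\|^2-2\langle\hat G_i,Z''\rangle+v_i\ln^3N\big\},\qquad \hat f_m=\sum_j(\hat G_{\hat\imath})_{jm}\phi_j.\tag{2.3}$$
This estimator does not use $K$, $r$ or $\mathcal A$.

## 3 Estimation error

### 3.1 The risk over a general ellipsoid

Call a sequence $s$ *admissible* if $s_j\ge0$ and $\sum_jb_js_j\le1$. For an integer $n\ge1$, let
$$\Gamma_n(s)=\frac12\sum_j\big[n\ln(1+s_j)-\ln(1+ns_j)\big].$$
This is the divergence between the law of $n$ columns that share one $N(0,\operatorname{diag}s)$ center and the law of $n$ columns with independent centers. With suprema over admissible $s$, define
$$P(n)=\sup\sum_j\frac{w_js_j}{1+ns_j},\qquad Q(n)=\sup\Big\{\sum_j\frac{w_js_j}{1+s_j}:\ \Gamma_n(s)\le(n-1)\ln K\Big\}.$$
Here $P(n)$ is Pinsker's bound for a known cluster of size $n$. In $Q(n)$ no pooling takes place, and the evidence for a cluster may not exceed the cost of naming its members. For isotropic Gaussian centers in high dimension, this constraint reduces to the many-cluster threshold predicted in [1, 9].

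Finally, let $F(n)=\max\{P(n),Q(n)\}$ and
$$\Psi=\sup\Big\{\sum_{n\ge1}\pi_nF(n):\ \pi_n\ge0,\ \ \sum_n\pi_n\le1,\ \ \sum_n\frac{\pi_n}n\le\frac KM\Big\}.\tag{3.1}$$
One should read $\pi_n$ as the fraction of observations that lie in clusters of size $n$.

**Theorem 1.** *Consider (2.1)–(2.2) with $d<\infty$ rows, arbitrary weights $0\le w_j\le1$, and arbitrary $b_j\ge1/B$. For every $\varepsilon>0$ there is a number $B_\varepsilon$, depending on $\varepsilon$ only, such that*
$$|R^*-\Psi|\le\varepsilon B\qquad\text{whenever }\min(B,K)\ge B_\varepsilon\text{ and }M\ge K.$$

### 3.2 The exact minimax risk

We return to the Sobolev ball and the weights of Section 2.3.

**Theorem 2.** *Let the problem be moderately ill-posed and let $\delta\to0$.*

*(i) If $K\to\infty$, then for arbitrary $M\ge K$,*
$$R^*=(1+o(1))\,\Psi .$$

*(ii) Uniformly in $1\le K\le M$,*
$$R^*\asymp\min\Big\{(\delta^2\ln K)^{\frac{2r}{p}},\ \delta^{\frac{4r}{p+1}}\Big\}+(\delta^2K/M)^{\frac{2r}{p+1}}.$$

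**Remark 1 (Wavelet–vaguelette decompositions).** In [15], the covariance of each noise column is only assumed to lie between $c_\psi^2I$ and $C_\psi^2I$. Adding independent Gaussian noise shows that the minimax risk of that matrix model lies between the values of $R^*$ at noise levels $c_\psi\delta$ and $C_\psi\delta$. Hence part (ii) holds in that setting too. Part (i) uses the singular basis.

### 3.3 Adaptation

**Theorem 3.** *Let the problem be moderately ill-posed. For all $r,\mathcal A>0$, the maximal risk of the estimator (2.3) is $(1+o(1))R^*$ as $\delta\to0$, uniformly in $1\le K\le M$.*

### 3.4 The advantage of clustering

When $\nu_j\sim\aleph j^\gamma$, formula (3.1) reduces to a function of one variable. Put
$$L_*=\Big(\frac{\mathcal A^2}{2\aleph^2\delta^2\ln K}\Big)^{1/p},\qquad R_0=\mathcal A^2L_*^{-2r},\qquad \kappa=\frac{KL_*}{2M\ln K}.$$
For $a\ge0$, define
$$\mathsf P(a)=c_{r,\gamma}\,a^{\frac{2r}{p+1}},\qquad c_{r,\gamma}=\frac{p+1}{2\gamma+1}\Big(\frac r{(p+1)(r+2\gamma+1)}\Big)^{\frac{2r}{p+1}},$$
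$$\mathsf Q(a)=\sup_{u\ge0}\Big\{\int_0^\infty x^{2\gamma}u\,dx:\ \int_0^\infty x^pu\,dx\le1,\ \int_0^\infty\big[u-a\ln(1+u/a)\big]dx\le1\Big\}.$$
The logarithmic term is omitted when $a=0$. Let $\mathsf C$ be the least concave majorant of $\max(\mathsf P,\mathsf Q)$ on $[0,\infty)$. Let $\tilde R$ be the minimax risk without clustering, that is, for $M=K=1$.

**Corollary 1.** *Let $\nu_j\sim\aleph j^\gamma$ with $\gamma>0$. Suppose that $\delta\to0$, $K\to\infty$, $M/K\to\infty$ and $\ln K=o(\delta^{-2/(p+1)})$. Then*
$$R^*\sim R_0\,\mathsf C(\kappa),\qquad \frac{R^*}{\tilde R}\sim\Big(\frac KM\Big)^{\frac{2r}{p+1}}\frac{\mathsf C(\kappa)}{\mathsf P(\kappa)} .$$
*There are numbers $0\le\kappa_1<\kappa_2<\infty$, depending on $r$ and $\gamma$ only, such that $\mathsf C=\mathsf Q$ on $[0,\kappa_1]$ and $\mathsf C=\mathsf P$ on $[\kappa_2,\infty)$. Between them, $\mathsf C$ is affine and strictly larger than both functions. In particular,*
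$$R^*\sim\begin{cases}\mathcal A^{\frac{2\gamma}{r+\gamma}}\,(2\aleph^2\delta^2\ln K)^{\frac r{r+\gamma}}&\text{if }\kappa\to0,\\[4pt] c_{r,\gamma}\,\mathcal A^{\frac{4\gamma+2}{p+1}}\,(\aleph^2\delta^2K/M)^{\frac{2r}{p+1}}&\text{if }\kappa\ge\kappa_2 .\end{cases}$$

The last expression is the risk for *known* classes of equal size. Thus, for any fixed $\kappa\ge\kappa_2$, the two terms of (1.2) have the same order, yet the clustering term contributes nothing to the leading constant.

**Proposition 1.** *Let the problem be severely ill-posed. As $\delta\to0$, uniformly in $2\le K\le M$,*
$$R^*\sim\tilde R\sim\mathcal A^2\big[\alpha^{-1}\ln(1/\delta)\big]^{-2r/\beta}.$$

## 4 Conclusions

With many classes, the errors of clustering and of estimation do not add. At leading order, a least favorable cluster is either identified and has error $P(n)$, or undetected and has error $Q(n)$. For $\kappa_1<\kappa<\kappa_2$, the least favorable configuration constructed below contains both kinds, with two different cluster sizes.

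Two questions remain open. The first is the value of the constant for bounded $K\ge2$ in moderately ill-posed problems. The second is computational. We do not claim that (2.3) can be computed efficiently, and the gaps found in [6] suggest that fast estimators may have a larger risk.

## 5 Proofs

We use the minimax theorem [18] in the following form. In a finite-dimensional Gaussian model with a compact parameter set and quadratic loss, a minimax estimator exists. Its maximal risk is the supremum of the Bayes risks over finitely supported priors.

To prove Theorem 1, we take an arbitrary sequence of problems with $B,K\to\infty$ and show that $R^*-\Psi=o(B)$. We may pass to subsequences. A small number $\eta>0$ is fixed and is sent to zero last. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but $C$ does not. Note that $\|\theta_m\|^2\le B$, that $F(n)\le B$, and that $F$ is nonincreasing.

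The next two lemmas are standard. For completeness we prove them in Section 5.5.

**Lemma 1.** *Let $X$ be a square-integrable random vector, and let $(X,V,W)$ be independent of a standard Brownian motion $\Xi$. Put $Z(t)=tX+\Xi(t)$ and $e_i(t)=\mathbb E\operatorname{Var}(X_i\mid V,Z(t))$. Then:*

*(a) $I(X;Z(t)\mid V)=\frac12\int_0^t\sum_ie_i(u)\,du$.*

*(b) $-\frac12\sum_i\ln(1-te_i(t))\le I(X;Z(t)\mid V)\le\frac12\sum_i\ln(1+te_i(0))$.*

*(c) For weights $\omega_i\in[0,1]$ that are functions of $V$,*
$$\mathbb E\sum_i\omega_i\operatorname{Var}(X_i\mid V,Z(t))\le\mathbb E\sum_i\omega_i\operatorname{Var}(X_i\mid V,W)+\frac2t\,I(X;W\mid V).$$

**Lemma 2.** *Let $0<\rho<1$ and let $\mathcal N$ be the standard Gaussian law on a Euclidean space.*

*(a) Every law $\mu$ admits a coupling $(\xi,\tilde\xi)$, with marginals $\mu$ and $\mathcal N$, such that*
$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{\xi\mid\tilde\xi}\,\big\|\,N(\rho\tilde\xi,(1-\rho^2)I)\big)\le\frac{\mathrm{KL}(\mu\|\mathcal N)}{1-\rho^2}.$$

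*(b) If $\xi,\tilde\xi$ are jointly Gaussian with marginals $\mathcal N$ and cross-covariance $\rho I$, and if $0<g\le1$, then*
$$\mathbb E\ln\mathbb E[g(\xi)\mid\tilde\xi]\ge(1-\rho^2)^{-1}\ln\mathbb Eg(\xi).$$

We embed (2.1) in the process $Y(t)=t\theta+\Xi(t)$, so that $y=Y(1)$. The value $Y(t)$ is sufficient for the path up to time $t$. *Side information* is a variable $W$ such that $(\theta,W)$ is independent of $\Xi$. Three facts are used repeatedly.

- **(F1)** By Lemma 1(c), the Bayes risk per column at time $t+\Delta$ exceeds the Bayes risk at time $t$ with $W$ revealed by at most $2H(W\mid Y(t))/(M\Delta)$. This holds for both the weighted and the unweighted loss.
- **(F2)** Suppose side information specifies a set $S$ of columns, divided into blocks of $n$ equal columns. Then $s_j=\mathbb E\sum_{m\in S}\theta_{jm}^2/\mathbb E|S|$ is admissible. At time $t\le1$, linear shrinkage of the block means has average error $s_j/(1+nts_j)$ in row $j$. Its average weighted error on $S$ is therefore at most $P(n)/t$.
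- **(F3)** For $t\le1$, the minimax risk at time $t$ is at most $1/t$ times the minimax risk at time $1$. To see this, estimate $\sqrt t\,\theta$ from $Y(t)/\sqrt t$.

### 5.1 Proof of the upper bound for the error

The central statement concerns clusters of equal size.

**Lemma 3.** *Let $k\le K$, and suppose that $nk$ columns are known to form $k$ unknown blocks of $n$ equal columns. Then the minimax risk is at most $F(n)+o(B)$, uniformly in $n$ and $k$.*

**Proof.** The Bayes risk is concave in the prior, so it suffices to treat symmetrized priors. These have the form $\theta_m=h_{z(m)}$, where $(h_1,\dots,h_k)$ is exchangeable and finitely supported. The map $z$ is independent of $h$ and is uniform among maps whose fibers all have size $n$.

If $n=1$, apply (F2). If $\ln k=o(B)$, reveal $z$ at time $1-\eta$ and apply (F1) and (F2). We may therefore assume that $n\ge2$ and $\ln k\ge c_0B$ for some $c_0>0$. Below, $C$ may depend on $c_0$.

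*Step 1: a scale at which splitting the data is harmless.* Let $T=\eta^{-2}$ be an integer and let $\Delta=\eta^3/4$. For $k'\le k$, let $\mathcal M(k')$ be the model built in the same way from $h_1,\dots,h_{k'}$. Let $e(k',t)\in[0,B]$ be its unweighted Bayes risk per column at time $t$. For $0\le i\le T$, put
$$k_i=T^{T-i}\lfloor k/T^T\rfloor,\qquad t_i=1-4i\Delta .$$
By a pigeonhole argument of the kind used in pinning lemmas [12], some $i<T$ satisfies
$$e(k_{i+1},t_{i+1})\le e(k_i,t_i)+\eta^2B.\tag{5.1}$$
Set $t=t_{i+1}+\Delta$ and $t'=t+2\Delta=t_i-\Delta$.

Revealing $\lceil z(m)/k_i\rceil$ for all $m$ costs entropy $O(1)$ per column. It splits the data into copies of $\mathcal M(k_i)$ and fewer than $T^T=o(k)$ remaining blocks. By (F1), it suffices to bound the weighted risk of $\hat\theta=\mathbb E[\theta\mid Y(t)]$ in the model $\mathcal M(k_i)$. From now on we work in this model. We write $M=nk_i$ and let $\Pi$ be the partition into blocks.

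Give column $m$ the color $\chi_m=\lceil z(m)/k_{i+1}\rceil\in[T]$. Each color class is a copy of $\mathcal M(k_{i+1})$. Let $\check\theta=\check\theta(Y(t),\chi)$ apply the Bayes rule of that model to each class separately.

Both $\check\theta$ and $\hat\theta$ have unweighted risk at most $e(k_{i+1},t_{i+1})+O(1)$ per column. For $\hat\theta$, this follows from (F1) by revealing $\chi$ at time $t_{i+1}$. On the other hand, let $W$ be any side information with $H(W\mid Y(t'))=O(M)$. By (F1), $\mathbb E[\theta\mid Y(t'),W]$ has risk at least $e(k_i,t_i)-O(1)$. Now (5.1) and Pythagoras' identity give, for large $B$,
$$\mathbb E\big\|\mathbb E[\theta\mid Y(t'),W]-\hat\theta\big\|^2\le2\eta^2MB,\qquad \mathbb E\|\check\theta-\hat\theta\|^2\le8\eta^2MB.\tag{5.2}$$
For the second bound, compare both estimators with $\mathbb E[\theta\mid Y(t'),\chi]$.

All these estimators have columns of squared norm at most $B$. By the Cauchy–Schwarz inequality, replacing one by another changes the expected sum of squared errors by at most $C\eta MB$. This remains true with arbitrary random weights in $[0,1]$.

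*Step 2: visible blocks.* Let $g_{ml}=\mathbb P(z(m)=z(l)\mid Y(t))$, so that $\sum_mg_{ml}=n$. By symmetry, $\mathbb E[g_{ml}\mid\theta]$ has the same value for all pairs $m\ne l$ in a given block. Call the block *visible* if this value is at least $\eta^2$, and *hidden* otherwise. Let $S$ and $U$ be the unions of the visible and of the hidden blocks. In each block, choose a uniformly random *leader*. Let $U_0$ be the set of non-leaders in $U$.

We claim that the collection of visible blocks has entropy $O(M)$ given $Y(t')$. Put $\bar g_{ml}=\mathbb E[g_{ml}\mid Y(t')]$, conditioning on the endpoint only. By sufficiency, additional conditioning on $\theta$ does not change $\bar g_{ml}$. For pairs in a visible block, Lemma 2(b) with $\rho^2=t/t'$ gives
$$\mathbb E[\ln\bar g_{ml}\mid\theta]\ge\Delta^{-1}\ln\eta^2 .$$
The set $S$ and the set of leaders cost at most $2M\ln2$. Given these sets, encode the leader $l(m)$ of each non-leader $m\in S$ with the probabilities $\bar g_{ml}/\Sigma_m$, where $\Sigma_m$ is the sum of $\bar g_{ml}$ over all leaders $l$. Since $\sum_m\Sigma_m\le M$ and $\ln x\le x$, the expected code length is
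$$\mathbb E\sum_m\big(\ln\Sigma_m-\ln\bar g_{m,l(m)}\big)\le M+M\Delta^{-1}\ln\eta^{-2}.$$
This proves the claim.

*Step 3: a coloring that breaks up the hidden blocks.* Let $Y^\circ=t\theta+\sqrt t\,\xi^\circ$ be a repetition of $Y(t)$ with fresh noise. Draw $\chi^\circ$ from the conditional law of $\chi$ given $Y(t)=Y^\circ$, using no other information. Then $(Y^\circ,\chi^\circ)$ has the same law as $(Y(t),\chi)$.

Given $(\theta,\Pi,Y(t))$, the coloring $\chi$ is a uniformly random balanced coloring of the blocks. Hence
$$\mathbb P(\chi_m=\chi_l\mid Y(t))\le g_{ml}+1/T .$$
It follows that, given $(\theta,\Pi)$, two members of a hidden block receive the same $\chi^\circ$-color with probability at most $2\eta^2$.

Let $U_1$ consist of those $m\in U_0$ whose $\chi^\circ$-color is shared by at most $\eta(n-1)$ other members of their block. By Markov's inequality,
$$\mathbb E|U_0\setminus U_1|\le2\eta M.\tag{5.3}$$
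For every block $D$ and every color class $\Lambda$ of $\chi^\circ$,
$$|D\cap\Lambda|\le|D\setminus U_1|+\eta|D\cap U_1|.\tag{5.4}$$
Indeed, either $D\cap\Lambda$ misses $U_1$, or it has at most $1+\eta(n-1)$ elements. In the latter case, use the fact that the leader of $D$ is not in $U_1$.

Let $W$ consist of the visible blocks, the set of leaders, $U_1$ and $\chi^\circ$. This is side information, and $H(W\mid Y(t'))=O(M)$ by Step 2. Define reduced data $Y^-$ by
$$Y_m^-=Y_m(\eta t')\quad(m\in U_1),\qquad Y_m^-=Y_m(t')\quad(m\notin U_1).$$
Put $\tilde\theta=\mathbb E[\theta\mid Y(t'),W]$ and $\bar\theta=\mathbb E[\theta\mid Y^-,W,\Pi]$, and let
$$\tilde E_j=\mathbb E\sum_{m\in U_1}(\tilde\theta_{jm}-\theta_{jm})^2,\qquad \bar E_j=\mathbb E\sum_{m\in U_1}(\bar\theta_{jm}-\theta_{jm})^2 .$$

*Step 4: reduced data with labels are nearly as good as full data without them.* We show that
$$\sum_j(\bar E_j-\tilde E_j)_+\le C\eta MB.\tag{5.5}$$
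Fix a set $J$ of rows and put $V=(W,\Pi)$. The pair $(\theta,V)$ is a function of $\chi^\circ$ and of variables independent of $\xi^\circ$. Therefore
$$I(\xi^\circ;\theta,V)\le H(\chi^\circ)=O(M).$$

Fix a color, and let $\Lambda$ be its class. Conditionally on each of the finitely many values of $(\theta,V)$, apply Lemma 2(a) to $\xi^\circ_\Lambda$ with $\rho^2=t/(t+\Delta)$. This produces a standard Gaussian vector $\tilde\xi$ independent of $(\theta,V)$. Put $\tilde Y=\sqrt{t+\Delta}\,\theta_\Lambda+\tilde\xi$.

The conditional law of $Y_\Lambda^\circ/\sqrt t$ given $(\theta,V,\tilde Y)$ has expected divergence $O(M)$ from $N(\rho\tilde Y,(1-\rho^2)I)$. The latter law depends on $\tilde Y$ only. Hence
$$I(\theta;Y^\circ_\Lambda\mid V,\tilde Y)=O(M).$$

Apply Lemma 1(c) to $X=\theta_\Lambda$, with conditioning variable $(V,\tilde Y)$, extra variable $Y_\Lambda^\circ$ and additional time $\Delta$. Consider the error on the entries $J\times(U_1\cap\Lambda)$. The Bayes error based on $(V,Y_\Lambda(t'))$ exceeds the error of $\check\theta(Y^\circ,\chi^\circ)$ by at most $O(M)$. Here we use that, on $\Lambda$, this estimator is a function of $Y^\circ_\Lambda$.

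Given $V$, the block sums are sufficient. By (5.4), $Y^-$ observes every block for at least as long as $Y_\Lambda(t')$ does. The same bound therefore holds for $\bar\theta$. Summing over the $T$ colors gives
$$\sum_{j\in J}\bar E_j\le\mathbb E\sum_{j\in J,\,m\in U_0}\big(\check\theta_{jm}(Y^\circ,\chi^\circ)-\theta_{jm}\big)^2+O(M).$$

On the right, (5.2) lets us replace $\check\theta(Y^\circ,\chi^\circ)$ by $\hat\theta(Y^\circ)$ at a cost of $C\eta MB$. We may then replace $Y^\circ$ by $Y(t)$, because $(\theta,U_0)$ is independent of both noises. Finally, (5.2) and (5.3) let us replace $\hat\theta$ by $\tilde\theta$ and $U_0$ by $U_1$ at a further cost of $C\eta MB$. Taking $J=\{j:\bar E_j>\tilde E_j\}$ proves (5.5).

*Step 5: the information constraint.* Let $N_0=\mathbb E|U_0|$. If $N_0=0$, this step is not needed. Otherwise put
$$v=(1-\eta)t',\qquad x_j=v\tilde E_j/N_0,\qquad \bar x_j=v\bar E_j/N_0 .$$
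Passing from $Y^-$ to $Y(t')$ means observing the columns in $U_1$ for an additional time $v$. We claim that
$$-\frac{N_0}2\sum_j\ln(1-x_j)\le I(\theta;Y(t')\mid Y^-,W)\le N_0\ln K+\frac{N_0}{2(n-1)}\sum_j\ln\big(1+(n-1)\bar x_j\big).\tag{5.6}$$
For the left inequality, apply Lemma 1(b) conditionally on $W$. Then apply Jensen's inequality over $U_0$, assigning error zero to $U_0\setminus U_1$.

For the right inequality, note that $\Pi$ is determined by $W$ and the leaders of the elements of $U_0$. Thus $H(\Pi\mid W)\le N_0\ln K$. Given $(W,\Pi)$, apply Lemma 1(b) to the centers of the hidden blocks $D$, each multiplied by $|D\cap U_1|^{1/2}$. Jensen's inequality over these blocks, whose expected number is $N_0/(n-1)$, completes the proof of (5.6).

Define
$$\varphi(x)=-\ln(1-x)-\frac{\ln(1+(n-1)x)}{n-1}.$$
This function is convex and vanishes at zero, and its second term is 1-Lipschitz. Direct calculation gives
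$$\Gamma_n(s)=\frac{n-1}2\sum_j\varphi\Big(\frac{s_j}{1+s_j}\Big).\tag{5.7}$$
By (5.5) and (5.6),
$$\sum_j\varphi(x_j)\le2\ln K+C\eta MB/N_0 .$$
By (F2), applied to the single columns of $U_0$, we also have $x_j\le\sigma_j/(1+\sigma_j)$ for an admissible $\sigma$.

Let $\lambda=2\ln K/(2\ln K+C\eta MB/N_0)$. By convexity and (5.7), the sequence $s_j=\lambda x_j/(1-\lambda x_j)$ is feasible for $Q(n)$. Since $\ln K\ge c_0B$,
$$\sum_jw_jx_j\le Q(n)+(1-\lambda)B\le Q(n)+C\eta MB/N_0 .$$
Hence $\sum_jw_j\tilde E_j\le N_0Q(n)+C\eta MB$.

*Step 6: conclusion.* By (5.2) and (5.3), the last bound also holds for the weighted error of $\hat\theta$ on $U_0$. The leaders were chosen uniformly, so the error on $U$ is $n/(n-1)$ times the error on $U_0$. It is thus at most $\mathbb E|U|\,Q(n)+C\eta MB$.

The variable $W$ specifies the visible blocks. By (F2) and (5.2), the weighted error of $\hat\theta$ on $S$ is at most $\mathbb E|S|\,P(n)+C\eta MB$. Adding the two bounds proves the lemma. ∎

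**Proof of the upper bound in Theorem 1.** For admissible $s$ we have $\Gamma_n(s)\le(n-1)B/2$. So if $\ln K\ge B$, then $\Psi=P(1)$, and $R^*\le P(1)$ by (F2). Assume that $\ln K<B$, and fix a finitely supported prior.

Discard the clusters with fewer than $\eta M/K$ members. Trim each remaining cluster to the largest possible size of the form $\lceil(1+\eta)^i\rceil$, $i\ge0$. At most $2\eta M$ columns are discarded, and $O(\ln K)$ sizes remain possible.

At time $1-\eta$, reveal for each column the size of its trimmed cluster, or the fact that it was discarded. This costs entropy $O(M\ln\ln K)=o(MB)$. Estimate the discarded columns by zero. For each $n$, apply Lemma 3 and (F3) to the $k_n$ clusters of size $n$.

The proportions $\pi_n=nk_n/M$ are feasible in (3.1). By (F1), the Bayes risk is at most $\Psi+C\eta B+o(B)$. ∎

### 5.2 Proof of the minimax lower bound

We use the following lemma, which is proved in Section 5.5.

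**Lemma 4.** *Let $n,k\ge2$ and $M=nk$. Let $\theta_m=h_{z(m)}$, where the $h_l$ are i.i.d. $N(0,\operatorname{diag}s)$ and $z$ is an independent uniform map with fibers of size $n$. Suppose that $B\to\infty$ and*
$$\sum_js_j\le B,\qquad \max_js_j=O(1),\qquad \Gamma_n(s)\le(n-1)\ln k+o(nB).$$
*Then $\mathrm{KL}(\mathbb P_y\|q^{\otimes M})=o(MB)$, where $q=N(0,I+\operatorname{diag}s)$.*

**Proof of the lower bound in Theorem 1.** First consider $nk$ columns with at most $k$ distinct values, where $k\le K$ and $\ln k\ge\ln K-O(1)$. We show that the minimax risk is at least $F(n)-o(B)$.

Take $s$ attaining $F(n)$. Set $s_j=0$ where $b_j>1/(\eta B)$, and cap the other $s_j$ at $1/\eta$. This preserves the constraints and lowers the objective by at most $2\eta B$. Use the Gaussian prior of Lemma 4. We claim that its weighted Bayes risk at time $1-\eta$ is at least $F(n)-2\eta B-o(B)$.

If $F(n)=P(n)$, which includes $n=1$, the claim follows by revealing $z$. Otherwise let $e_j(u)$ be the Bayes error per column in row $j$ at time $u$. By Lemmas 1(a) and 4,
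$$\frac12\int_0^1\sum_j\Big[\frac{s_j}{1+us_j}-e_j(u)\Big]du=\frac{\mathrm{KL}(\mathbb P_y\|q^{\otimes nk})}{nk}=o(B).$$
Every bracket is nonnegative. Inserting the weights $w_j$ and restricting the integral to $[1-\eta,1]$ proves the claim.

The Gaussian prior is not supported on the ellipsoid, and we now correct for this. Call a center $h$ *bad* if $\sum_jb_jh_j^2>1+\eta$. This sum has mean at most $1$ and variance at most $2/(\eta^2B)$. So a center is bad with probability $o(1)$. Since $\mathbb E\|h\|^4\le3B^2$, we also have $\mathbb E[\|h\|^2;\,h\text{ bad}]=o(B)$.

At time $t=1-2\eta$, reveal which columns have bad centers, and replace their data by pure noise. After division by $\sqrt t$, the data follow (2.1) with at most $k$ distinct columns, all in the ellipsoid. The Bayes risk with this side information is therefore at most $1/t$ times the minimax risk, plus $o(B)$. Applying (F1) and letting $\eta\to0$ gives the bound $F(n)-o(B)$.

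Now consider (3.1). It is a linear program with two constraints, so its value is approached by sequences $\pi$ with at most two nonzero terms. Drop any term with $\pi_n<\eta$. For each remaining term, set aside $n'k$ columns, where
$$n'=\min\{n,\lceil M/(\eta K)\rceil\},\qquad k=\lfloor(1-2\eta)\pi_nM/n'\rfloor .$$
Then $\ln k\ge\ln K-O(1)$, and the values of $k$ sum to at most $(1-\eta)K\le K-1$. Set all other columns to zero, and put independent, nearly least favorable priors on the groups. Since $F(n')\ge F(n)$, we obtain $R^*\ge\Psi-C\eta B-o(B)$. ∎

### 5.3 Proofs of the results for Sobolev balls

**Proof of Theorem 2.** Here $w_j\asymp\delta^2j^{2\gamma}$ and $b_j\asymp\delta^2j^p$. Put
$$L_0=\delta^{-\frac2{p+1}},\qquad \ell=\min(\ln K,L_0),\qquad L_1=(\delta^2\ell)^{-\frac1p},\qquad L_2=(\delta^2K/M)^{-\frac1{p+1}} .$$
Let $L=\min(L_1,L_2)\ge L_0$ and $B_0=\delta^{-2}L^{-p}=\max(\ell,LK/M)$. The rate in part (ii) is of order $L^{-2r}=\delta^2L^{2\gamma}B_0$.

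For admissible $s$ and real $n\ge1$,
$$\sum_j\frac{s_j}{1+s_j}\le CL_0,\qquad \frac1n\sum_{j\le L}\ln(1+ns_j)\le\frac{pL}n+CB_0.\tag{5.8}$$
The first bound follows by splitting the sum at $L_0$. The second follows from $\ln(1+ns_j)\le p\ln(L/j)+ns_j(j/L)^p$.

*Low and high frequencies.* Take a finitely supported prior on the rows $j\le L$, with average second moments $s_j$. By Lemma 1(a), its unweighted Bayes risk per column is at most $2I(\theta;y)/M$. Conditioning on the labels and using Lemma 1(b) with Jensen's inequality gives
$$\frac2M\,I(\theta;y)\le2\ln K+\frac KM\sum_{j\le L}\ln\Big(1+\frac MKs_j\Big)\le2\ln K+CB_0 .$$
By (F2) and (5.8), the risk is also at most $CL_0$. Hence it is at most $CB_0$.

Consequently, for $0<\varepsilon\le1$, the rows $j\le\varepsilon L$ can be estimated with weighted risk at most $C\varepsilon^{2\gamma}L^{-2r}$. Estimating the rows $j>L/\varepsilon$ by zero costs at most $\mathcal A^2\varepsilon^{2r}L^{-2r}$. Taking $\varepsilon=1$ gives the upper bound in part (ii).

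The contributions of these rows to $\Psi$ satisfy the same bounds. For the high rows this is immediate. For the low rows, $\sum_{j\le L}s_j/(1+ns_j)\le L/n$. Moreover, if $s$ is feasible for $Q(n)$, then (5.8) gives
$$\sum_{j\le L}\frac{s_j}{1+s_j}\le\min\Big\{CL_0,\ 2\ln K+\frac{pL}n+CB_0\Big\}\le C\Big(B_0+\frac Ln\Big).$$
After averaging with the weights $\pi_n$, both bounds are at most $CB_0$.

*Middle frequencies.* Let $K\to\infty$, so that $B_0\to\infty$. Apply Theorem 1 to the rows $\varepsilon L<j\le L/\varepsilon$, after dividing the weights by their maximum. For fixed $\varepsilon$ we may take $B\asymp B_0$, so the resulting error is $o(L^{-2r})$. Deleting rows cannot increase $R^*$ or $\Psi$. Letting $\varepsilon\to0$, we conclude that
$$R^*-\Psi=o(L^{-2r}).\tag{5.9}$$

*Lower bounds on the order.* It remains to show that $R^*\gtrsim L^{-2r}$. Fix a partition into $K$ blocks of size at most $2M/K$. Give the centers independent random entries $\pm c\sqrt{K/M}$ in the rows $j\le L_2$. This prior shows that $R^*\gtrsim L_2^{-2r}$, which settles the case $K=1$.

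If $K\ge2$ is bounded, give the columns independent random entries $\pm c$ in the single row $\lceil\delta^{-2/p}\rceil$. This shows that $R^*\gtrsim L_1^{-2r}$.

If $K\to\infty$, take $s_j=c\ell/L_1\le1$ for $j\le L_1$, and $s_j=0$ otherwise. This sequence is feasible for every $Q(n)$, so $\Psi\gtrsim L_1^{-2r}$. Now use (5.9).

Every sequence of problems has a subsequence along which $K$ is constant or tends to infinity. This proves part (ii), and (5.9) then gives part (i). ∎

**Proof of Theorem 3.** Fix a candidate $i$ and condition on $Z'$. For each candidate $l$, there is a standard normal variable $\zeta_l$ such that
$$2\langle\hat G_l-\hat G_i,Z''-G\rangle\le\tau\|\hat G_l-\hat G_i\|^2+(v_l+v_i)\zeta_l^2/\tau .$$
The definition (2.3) therefore gives
$$(1-2\tau)\|\hat G_{\hat\imath}-G\|^2\le(1+2\tau)\|\hat G_i-G\|^2+2v_i\ln^3N+\ln N\sum_l(v_l+v_i)(\zeta_l^2-\ln^2N)_+ .$$
There are at most $N^6$ candidates, and $v_l\le N^C$. So the expectation of the last term is smaller than every power of $1/N$. It is negligible, because $R^*\asymp L^{-2r}$ and $L\le N^{1/(p+1)}$.

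Choose the candidate $i$ with
$$K'=K,\qquad L'=\lceil L\ln N\rceil,\qquad 0\le r'-r\le1/N,\qquad 0\le\mathcal A'-\mathcal AN^{1/N}\le1/N .$$
Truncating a function of $\mathcal S(r,\mathcal A)$ at $L'$ gives a function in $\mathcal S(r',\mathcal A')\subset\mathcal S(r,\mathcal A')$. The risk $R^*$ is nondecreasing in $\delta$ and in $\mathcal A$, and is homogeneous of degree two in this pair. Hence
$$M^{-1}\mathbb E\|\hat G_i-G\|^2\le(1+\tau)(\mathcal A'/\mathcal A)^2R^*+\mathcal A^2(L')^{-2r}=(1+o(1))R^* .$$
Finally,
$$M^{-1}v_i\ln^3N\le CL^{-2r}\,L^pN^{-1}(\ln N)^{4+2\gamma}=o(R^*).\qquad∎$$

### 5.4 Proofs of the comparison of the risks with and without clustering

**Proof of Corollary 1.** *The shape of $\mathsf C$.* The function $u-a\ln(1+u/a)$ is jointly convex in $(u,a)$ and nonincreasing in $a$. Hence $\mathsf Q$ is concave and nondecreasing. Concentrating $u$ near $x=1$ shows that $\mathsf Q(0)\ge1$.

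For $x,v\ge0$, the inequality $x-\ln(1+x)\le v$ implies $x\le v+\sqrt{2v}$. By Jensen's inequality, every feasible $u$ therefore satisfies $\int_0^Xu\le1+\sqrt{2aX}$. Hölder's inequality now gives
$$\mathsf Q(a)\le(1+\sqrt{2aX})^{2r/p}+X^{-2r}\qquad\text{for all }X>0 .$$
Thus $\mathsf Q(0+)=\mathsf Q(0)=1$. Taking $X=a^{-1/(2p+1)}$ shows that $\mathsf Q(a)=O(a^{2r/(2p+1)})=o(\mathsf P(a))$ as $a\to\infty$.

It follows that the tangent to $\mathsf P$ at any sufficiently large point lies above $\mathsf Q$, because its intercept tends to infinity. So $\mathsf C=\mathsf P$ for large arguments. Also $\mathsf Q\le\mathsf C\le\mathsf P+\mathsf Q$, so $\mathsf C(0+)=1$.

The substitution $u(x)=a\,u_0(a^{1/(p+1)}x)$ gives
$$\mathsf Q(a)=a^{\frac{2r}{p+1}}\,g\big(a^{-\frac p{p+1}}\big),$$
where $g(v)$ is the value of the problem with $a=1$ and with bound $v$ in the second constraint. The function $g$ is concave and nondecreasing. It is unbounded because $\mathsf Q\ge1$, so its one-sided derivatives are positive.

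Hence $\mathsf P$ and $\mathsf Q$ cross exactly once, and their maximum has a convex corner there. The maximum is concave on each side of the corner. Its concave majorant therefore differs from it on a single open interval containing the corner, and is affine on that interval.

*The upper bound for $\Psi$.* Put $h=2\ln K/L_*$ and $a_n=1/(nh)$. The assumption on $\ln K$ means that $h\to0$. The last constraint in (3.1) reads $\sum_n\pi_na_n\le\kappa$.

By Lagrange multipliers, the maximizer in $P(n)$ has the form $ns_j=((X/j)^r-1)_+$. Evaluating the sums as in [14] gives, uniformly in $n$,
$$P(n)\sim c_{r,\gamma}\mathcal A^2\Big(\frac{\aleph^2\delta^2}{n\mathcal A^2}\Big)^{\frac{2r}{p+1}}=R_0\mathsf P(a_n).$$

Let $n\ge2$, let $s$ be feasible for $Q(n)$, and put $x_j=s_j/(1+s_j)$. Any fixed number $j_0$ of rows contributes $O(\delta^2)=o(R_0)$. For $j>j_0$, set $u=x_j/h$ on $((j-1)/L_*,\,j/L_*]$, and set $u=0$ elsewhere.

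By (5.7) and the inequality $x\le-\ln(1-x)$, this function satisfies the second constraint of $\mathsf Q(a_{n-1})$. Up to factors that tend to one as $j_0\to\infty$, it satisfies the first constraint, and $\sum_{j>j_0}w_jx_j$ equals $R_0\int x^{2\gamma}u\,dx$. So, uniformly in $n\ge2$,
$$Q(n)\le(1+o(1))R_0\mathsf Q(a_{n-1})\le(1+o(1))\frac n{n-1}R_0\mathsf Q(a_n).$$
For $n\le h^{-1/2}$ we have $a_n\to\infty$, so eventually $2\mathsf Q(a_n)\le\mathsf P(a_n)$. Therefore $F(n)\le(1+o(1))R_0\mathsf C(a_n)$ uniformly in $n\ge1$. Jensen's inequality gives $\Psi\le(1+o(1))R_0\mathsf C(\kappa)$.

*The lower bound for $\Psi$.* We may assume that $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=\infty$, take $\pi_n=1$ for $n=\lceil M/K\rceil$.

Suppose that $\kappa_0<\infty$. For any $a\ge0$, choose $n\to\infty$ with $a_n\to a$. The value $\mathsf Q(a)$ is approached by strictly feasible continuous functions $u$ with compact support in $(0,\infty)$. Put $s_j=hu(j/L_*)$. Since
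$$\frac2n\,\Gamma_n(s)\le\sum_j\Big[s_j-\frac1n\ln(1+ns_j)\Big],$$
convergence of Riemann sums shows that $s$ is eventually feasible for $Q(n)$. Thus $\liminf Q(n)/R_0\ge\mathsf Q(a)$.

If $\kappa_0=0$, use $a=0$ and $n\ge M/K$. If $\kappa_0>0$, then $\mathsf C(\kappa_0)$ is approached by mixtures of two values of $\max(\mathsf P,\mathsf Q)$ whose mean argument is below $\kappa_0$. These mixtures are eventually feasible in (3.1).

We have shown that $\Psi\sim R_0\mathsf C(\kappa)$. It remains to apply Theorem 2 and Pinsker's theorem, which states that $\tilde R\sim P(1)$. ∎

**Proof of Proposition 1.** Let $L=[\alpha^{-1}\ln(1/\delta)]^{1/\beta}$ and fix $\varepsilon\in(0,1)$. Estimate each function separately from its first $(1-\varepsilon)L$ empirical coefficients. The squared bias is at most $\mathcal A^2((1-\varepsilon)L)^{-2r}$, and the variance is $O(\delta^c)$.

For the lower bound, let $f_m=\pm\mathcal Aj^{-r}\phi_j$ with independent signs and $j=\lceil(1+\varepsilon)L\rceil$. This uses at most two classes. Since $\delta\nu_j\to\infty$, the Bayes risk is $(1-o(1))\mathcal A^2j^{-2r}$. Both arguments also apply when $M=1$. Now let $\varepsilon\to0$. ∎

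### 5.5 Proofs of supplementary statements

**Proof of Lemma 1.** Part (a) is the I-MMSE identity of Guo, Shamai and Verdú [7], applied conditionally on $V$.

For (b), let $u<t$. Correct the time-$u$ estimate of $X_i$ linearly, using $Z_i(t)-Z_i(u)$. This gives
$$e_i(t)\le\frac{e_i(u)}{1+(t-u)e_i(u)} .$$
Applying this on $[u,t]$ and on $[0,u]$, we obtain
$$\frac{e_i(t)}{1-(t-u)e_i(t)}\le e_i(u)\le\frac{e_i(0)}{1+ue_i(0)} .$$
Now integrate over $u$ and use (a).

For (c), the chain rule and data processing give
$$I(X;Z(t)\mid V)-I(X;Z(t)\mid V,W)=I(W;Z(t)\mid V)\le I(X;W\mid V).$$
By (a), the left side is half the integral of a sum of differences of mean squared errors. Conditionally on $V$, each difference is nonnegative, so we may insert the weights $\omega_i$. Both errors are nonincreasing in time, and (c) follows. ∎

**Proof of Lemma 2.** Talagrand's inequality [17] provides a coupling $(\xi,\zeta)$ of $\mu$ and $\mathcal N$ with $\mathbb E\|\xi-\zeta\|^2\le2\,\mathrm{KL}(\mu\|\mathcal N)$. Put $\tilde\xi=\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$, where $\zeta'$ is an independent standard Gaussian vector.

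The left side of (a) equals the divergence of the law of $(\xi,\tilde\xi)$ from that of the $\rho$-correlated Gaussian pair. Conditioning on $\xi$ and using convexity, we bound it by
$$\mathrm{KL}(\mu\|\mathcal N)+\frac{\rho^2\,\mathbb E\|\xi-\zeta\|^2}{2(1-\rho^2)}\le\frac{\mathrm{KL}(\mu\|\mathcal N)}{1-\rho^2}.$$

Part (b) is a case of Borell's reverse hypercontractivity [3]. We use it in the spirit of [10]. To derive it, take $d\mu=g\,d\mathcal N/\mathbb Eg$. By (a) and the Donsker–Varadhan inequality, the left side of (b) is at least
$$\int\ln g\,d\mu-\frac{\mathrm{KL}(\mu\|\mathcal N)}{1-\rho^2}.$$
It remains to note that $\int\ln g\,d\mu\le0$ and $\int\ln g\,d\mu-\mathrm{KL}(\mu\|\mathcal N)=\ln\mathbb Eg$. ∎

**Proof of Lemma 4.** We may assume that $n$ is constant or that $n\to\infty$. Fix $T\ge1$ with $\ln(1+T)\le\eta T$. If $n$ is constant, also require $T\ge n\max_js_j$.

Let $J=\{j:ns_j\le T\}$. Split each column as $y_m=(y'_m,y''_m)$ according to $J$ and its complement. Let $\mu_l$ be the part of $h_l$ outside $J$, and let $\mu=(\mu_1,\dots,\mu_k)$. Let $\Gamma_i'$ be the part of $\Gamma_i(s)$ that comes from $J$, and put
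$$I_0=\frac12\sum_{j\notin J}\ln(1+s_j).$$
Either $I_0=0$ or $n\to\infty$, so $I_0=o(nB)$.

Put $H_0=\ln k+2\eta B$. By the choice of $T$, for large $B$,
$$\Gamma_n'+nI_0\le\Gamma_n(s)+\eta nB/2\le(n-1)H_0 .$$
The sequence $\Gamma_i'$ is nonnegative and convex in $i$, and it vanishes at $i=1$. Hence
$$I_0\le H_0,\qquad \Gamma_i'\le(i-1)(H_0-I_0)\quad(1\le i\le n).\tag{5.10}$$

*Reduction to one cluster.* Let $D_1=z^{-1}(1)$. We have $H(z\mid y,\mu)\le kH(D_1\mid y,\mu)$ and $kH(D_1)-H(z)\le\ln(M^M/M!)\le M$. By convexity of the divergence,
$$\mathrm{KL}(\mathbb P_y\|q^{\otimes M})\le k(\Gamma_n'+nI_0)-I(z;y\mid\mu)\le k\big[\Gamma_n'+nI_0-I(D_1;y,\mu)\big]+M .$$
By symmetry, $I(D_1;y,\mu)$ is the divergence of the law of $(y,\mu)$ given $D_1=[n]$ from its unconditional law. By data processing, it suffices to find an event $\Omega$, depending on $(y,\mu)$, such that
$$\mathbb P(\Omega\mid D_1=[n])\to1,\qquad \mathbb P(\Omega)\le\exp(-\Gamma_n'-nI_0+9\eta nB).\tag{5.11}$$

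*The rows in $J$.* For nonempty $D\subset[n]$, let $\mathcal L_D$ be the likelihood ratio of $(y_m')_{m\in D}$ for a common center against independent centers. Let $i=|D|$. Under either law, $\ln\mathcal L_D$ equals its mean plus a sum $\sum\lambda(\zeta^2-1)$ over independent standard normal variables $\zeta$.

- With a common center, the mean is $\Gamma_i'$. Row $j$ contributes the coefficient $\frac{(i-1)s_j}{2(1+s_j)}$ once and the coefficient $-\frac{s_j}{2(1+s_j)}$ with multiplicity $i-1$.
- With independent centers, the mean is nonpositive. Row $j$ contributes $\frac{(i-1)s_j}{2(1+is_j)}$ once and $-s_j/2$ with multiplicity $i-1$.

In both cases $|\lambda|\le iT/(2n)$ and $\sum|\lambda|\le iB$. Let $\varepsilon=\eta^2/T$ and
$$\Omega_1=\big\{|\ln\mathcal L_D-\Gamma'_{|D|}|\le\varepsilon\eta nB\ \text{ for all nonempty }D\subset[n]\big\}.$$
By Bernstein's inequality, $\mathbb P(\Omega_1^c\mid D_1=[n])\le2^{n+1}e^{-c'nB}\to0$, where $c'>0$ depends on $\eta$ and $T$.

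Now fix the labels $z(1),\dots,z(n)$. They divide $[n]$ into cells. Call a cell *large* if it has more than $\varepsilon n$ elements, and *small* otherwise. There are at most $1/\varepsilon$ large cells. Let $\tilde{\mathbb P}$ be the law under which each large cell shares a center and all other columns have independent centers. Changing measure to the law with one common center gives
$$\tilde{\mathbb P}(\Omega_1)\le\exp\Big(-\Gamma_n'+\sum_{\rm large}\Gamma'_{|D|}+2\eta nB\Big).$$

The true conditional law has density $\prod_{\rm small}\mathcal L_D$ with respect to $\tilde{\mathbb P}$. For small cells, $|\lambda|\le\eta^2/2$. Since $\ln\mathbb Ee^{x(\zeta^2-1)}\le2x^2$ for $|x|\le1/4$,
$$\eta\ln\tilde{\mathbb E}\prod_{\rm small}\mathcal L_D^{1/\eta}\le\frac2\eta\sum\lambda^2\le\eta nB .$$
Hölder's inequality and the bound $\Gamma_n'\le nB/2$ now yield
$$\mathbb P(\Omega_1\mid z)\le\exp\Big(-\Gamma_n'+\sum_{\rm large}\Gamma'_{|D|}+4\eta nB\Big).\tag{5.12}$$

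*The other rows.* We treat $\mu$ as a random code, as in [11, 16]. Let $\mathcal L''$ be the density of $N(\mu_1,I)$ with respect to the marginal law of $y''_m$. Put
$$a=\min(1,e^{-I_0}\mathcal L''),\qquad a_l=\mathbb E[a(y_m'')\mid\mu,\,z(m)=l],\qquad \bar a=\frac1k\sum_la_l .$$
Define
$$\Omega_2=\Big\{\prod_{m\le n}a(y_m'')\ge e^{-\eta nB}\Big\},\qquad \Omega_3=\{\bar a\le e^{-I_0+3\eta B}\}.$$

Given $z(m)=1$, the variable $\ln\mathcal L''(y_m'')$ has mean $I_0$ and variance $\sum_{j\notin J}s_j/(1+s_j)\le B$. So $-\ln a(y_m'')$ has mean at most $\sqrt B$, and $\mathbb P(\Omega_2\mid D_1=[n])\to1$ by Markov's inequality.

For $l\ne1$ we have $\mathbb Ea_l\le e^{-I_0}$. By (5.10),
$$\mathbb E\bar a\le k^{-1}+e^{-I_0}\le2e^{-I_0+2\eta B}.$$
Thus $\Omega_3$, which is independent of $z$, has probability tending to one. The event $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$ therefore satisfies the first part of (5.11).

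*Summation over labels.* Each sequence $z(1),\dots,z(n)$ has probability at most $(2/k)^n$. Given the labels, the two groups of rows are independent. Hence
$$\mathbb P(\Omega)\le2^ne^{\eta nB}\,\mathbb E\Big[\mathbf 1_{\Omega_3}\,k^{-n}\sum_{z(1),\dots,z(n)}\mathbb P(\Omega_1\mid z)\prod_{m\le n}a_{z(m)}\Big].$$

There are at most $(1+1/\varepsilon)^n$ possible families of large cells. Fix one, and let $n_0$ be the number of columns outside it. Since $a_l\le1$, the sum of $k^{-n}\prod_ma_{z(m)}$ over the corresponding label sequences is at most
$$\bar a^{\,n_0}\prod_{\rm large}k^{1-|D|}.$$
By (5.10),
$$k^{1-|D|}e^{\Gamma'_{|D|}}\le e^{(|D|-1)(2\eta B-I_0)} .$$
Combining these bounds with (5.12) and the definition of $\Omega_3$, we obtain
$$\mathbb P(\Omega)\le(2+2/\varepsilon)^n\exp\big(-\Gamma_n'-nI_0+I_0/\varepsilon+8\eta nB\big).$$
Since $I_0=o(nB)$ and $B\to\infty$, this gives the second part of (5.11). ∎

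## References

[1] Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, **64**, 4872–4894.

[2] Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.

[3] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, **180**, 225–234.

[4] Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, **123**, 323–354.

[5] Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

[6] Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

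[7] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

[8] Klopp, O., Lu, Y., Tsybakov, A. B. and Zhou, H. H. (2019). Structured matrix estimation and completion. *Bernoulli*, **25**, 3883–3911.

[9] Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918.

[10] Liu, J., van Handel, R. and Verdú, S. (2018). Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

[11] Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control*, **1**, 6–25.

[12] Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.*, **19**, 385–403.

[13] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, **1738**, Springer, Berlin.

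[14] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

[15] Rajapakshage, R. and Pensky, M. (2018). Is clustering advantageous in statistical ill-posed linear inverse problems? arXiv:1810.06989.

[16] Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707.

[17] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, **6**, 587–600.

[18] Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.

[19] Zhu, Y. and Lafferty, J. (2015). Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
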